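\documentclass[preprint,amsmath,amssymb]{revtex4}
\begin{document}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\Tr{\mathop{\rm Tr}}
\def\Cov{\mathop{\rm Cov}}
\def\re{\mathop{\rm Re}}
\def\im{\mathop{\rm Im}}
\def\ol{\overline}
\def\eps{\epsilon}
\def\m{{\bf m}}
\def\G{{\cal G}}
\def\la{\langle}
\def\ra{\rangle}

\title{Exact two-level correlations \\ in a model of two coupled chaotic subsystems with time reversal invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two independent GOE matrices joined by a real Gaussian coupling block form the standard model of a time reversal invariant chaotic system with a partly broken symmetry. We derive its exact two-level correlation function and number variance throughout the crossover from two GOE spectra to one, and also the correlation between the spectra at two different couplings. The results hold at the centre of the spectrum, in the limit of large matrices, for coupling elements of any fixed size on the scale of the level spacing. They are expressed through an explicit five-fold integral of elementary functions, and the derivation is rigorous. As consequences we find the constant by which the coupling lowers the number variance of long intervals, and a duality which exchanges the coupling strength with the imaginary energy difference.
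\end{abstract}

\maketitle

\section{Introduction}

The energy levels of a time reversal invariant chaotic system are expected to fluctuate like the eigenvalues of the Gaussian Orthogonal Ensemble (GOE) \cite{mehta,review}. In the presence of a symmetry this applies to each sector separately, and the full spectrum is a superposition of independent sequences. Many symmetries are only approximate, and Rosenzweig and Porter \cite{RP} proposed to describe them by weakly coupled random blocks. Mixing elements comparable to the level spacing already change the statistics, so level correlations are a sensitive probe of symmetry breaking.

The basic case is that of two GOE blocks. Guhr and Weidenm\"uller \cite{GW} used it to analyse isospin mixing in $^{26}$Al. It has since been realized with an adjustable coupling in quartz blocks \cite{quartz} and in pairs of superconducting microwave billiards \cite{alt}. For complex Hermitian blocks the two-level function of the crossover is known exactly \cite{GW2,Pandey}. All these experiments, however, belong to the real symmetric class. There the two-level function has been available, as far as we know, only through perturbative approximations \cite{FKPT,Leitner} and simulations, see e.g.\ \cite{Carvalho}. Related nonperturbative work concerns the wave functions of coupled billiards \cite{TE} and the different transition from Poisson to GOE statistics \cite{DK}.

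Erg\"un and Fyodorov \cite{EF} studied the two-block Hamiltonian at infinitesimal coupling. They showed that the level curvatures induced by the off-diagonal block obey a Cauchy-Lorentz law, which they obtained from a GOE average of a ratio of square roots of characteristic polynomials. The Cauchy law is now known to be very general \cite{AW}. Further averages with square roots were computed by Fyodorov and Nock \cite{FN}, including a special case of the ratio of two determinants to four square roots.

In the present paper we show that these two ingredients also govern the problem at finite coupling, and we use them to solve it. We work at the centre of the spectrum, with Gaussian matrices whose sizes tend to infinity at a fixed ratio of coupling element to level spacing. Theorem 1 gives the covariance of the resolvent traces at two energies and two couplings. Theorem 2 gives the number variance and the two-level function.

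The idea is to average over one subsystem at a time. On average, the second subsystem broadens each level of the first into a Lorentzian. The fluctuations about this average are those of an open chaotic cavity, with one channel for each level of the first subsystem. They are described by a triple integral containing a product over channels. That product turns out to be a ratio of two characteristic polynomials of the first subsystem to four square roots of such polynomials, and we evaluate its average for general arguments.

We first show that remote levels may be discarded, which allows us to replace Gaussian blocks by circular ensembles. We then perform the two averages, assemble the final formulas and examine their limits.

\section{General relations}

We consider the Hamiltonian
\be\label{model}
{\cal H}(g)=\begin{pmatrix}\hat H_1&g\hat V\\ g\hat V^T&\hat H_2\end{pmatrix},\qquad
{\cal P}(\hat H_p)\propto\exp\Big\{-\frac{\pi^2\rho_p^2}{4N_p}\Tr\hat H_p^2\Big\}.
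\ee
Here $\hat H_p$ is real symmetric of size $N_p$, the entries of $\hat V$ are independent real standard Gaussians, and the three matrices are independent. With this normalization the level density of $\hat H_p$ at the origin tends to $\rho_p>0$. We let $N_1,N_2\to\infty$ in any manner, keeping $\rho_1,\rho_2$ and the real coupling $g$ fixed. In the notation of \cite{EF} this is the regime $\varepsilon\sim N^{-1/2}$.

For $z,z'$ in the upper half-plane put
\[
\G=\Tr\,(z-{\cal H}(g))^{-1},\qquad \G'=\Tr\,(z'-{\cal H}(g'))^{-1},
\]
with the same $\hat H_p$ and $\hat V$ in both. Our goal is the limit of $\Cov(\G,\G')=\la\G\ol{\G'}\ra-\la\G\ra\la\ol{\G'}\ra$. We use the parameters
\be\label{par}
s=-i(z-\ol{z'}),\qquad \gamma=\pi\rho_2g^2,\qquad \kappa=\pi^2\rho_1\rho_2g^2,
\ee
and define $\gamma',\kappa'$ in the same way from $g'$. Note that $\re s>0$. We write $\|X\|_q=\la|X|^q\ra^{1/q}$. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on $q$, on the densities and couplings, and on a compact set containing $z,z'$. In this section they do not depend on the matrix sizes.

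By the orthogonal invariance of $\hat V$, only the spectra of the two blocks matter. We call a sequence of random spectra $\{e_j\}$ \emph{regular} if it converges in distribution to a stationary point process and if, for all $q$ and all $L\ge1$, the numbers $n_+$ and $n_-$ of levels in $[0,L]$ and $[-L,0)$ satisfy
\be\label{reg}
\|n_++n_-\|_q\lesssim L,\qquad \|n_+-n_-\|_q\lesssim L^{1/2}.
\ee
Summation by parts then gives
\be\label{tails}
\Big\|\sum_{|e_j|>L}e_j^{-1}\Big\|_q\lesssim L^{-1/2},\qquad
\Big\|\sum_{|e_j|>L}e_j^{-2}\Big\|_q\lesssim L^{-1}.
\ee

Besides the GOE we need the Lorentzian ensemble \cite{Brouwer} of density $\rho$,
\be\label{lor}
\hat H=\frac{n}{\pi\rho}\hat X,\qquad \hat U=(1-i\hat X)(1+i\hat X)^{-1},
\ee
where $\hat U$ is drawn from the $n\times n$ Circular Orthogonal Ensemble (COE). Both ensembles converge to the bulk GOE process of density $\rho$ \cite{mehta}.

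Both also satisfy (\ref{reg}). Indeed, alternate levels of two independent COE spectra form a CUE spectrum. Likewise the even-numbered levels of two independent GOE spectra of sizes $N$ and $N+1$, with the same weight, form a GUE spectrum \cite{FR}. In these unitary ensembles the number of levels in an interval $I$ is a sum of independent Bernoulli variables \cite{HKPV}, with mean $O(|I|)$ in our units. By Jensen's inequality the corresponding number in the orthogonal ensemble has mean $O(1+|I|)$ and centred $q$-norm $O((1+|I|)^{1/2})$. Finally, $\la n_+\ra=\la n_-\ra$ by reflection symmetry.

The following estimate controls the effect of remote levels.

\medskip\noindent{\bf Lemma 1.} {\it Let $\hat A$ be a fixed real symmetric matrix and $P$ a real orthogonal projection. Form $\hat A^+$ by adjoining mutually uncoupled levels $e_1,\dots,e_k$, coupled to $\hat A$ by vectors $g{\bf v}_j$, where the ${\bf v}_j$ are independent standard Gaussian vectors in the range of $P$. Suppose that for some $\delta\le1\le B$
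\[
\Big|\sum_je_j^{-1}\Big|\le\delta,\qquad\sum_je_j^{-2}\le\delta^2,\qquad |\Tr Q(z-\hat A)^{-1}|\le B\quad(Q=1,P).
\]
Let $0<\eps\le1$ and $q\ge2$. The probability that either trace changes by more than $\eps$ when $\hat A$ is replaced by $\hat A^+$ is $O((B^3\delta/\eps)^q)$.}

\medskip\noindent{\it Proof.} We replace a real shift by the new levels one at a time. Let $G_j$ be the resolvent at $z$ of $\hat A-g^2P\sum_{i>j}e_i^{-1}$ with the first $j$ levels adjoined, and put
\[
S_j^P=\Tr PG_j,\qquad S_j^1=\Tr G_j-\sum_{i>j}e_i^{-1}.
\]
Any resolvent $G$ of a real symmetric matrix satisfies $\|G\|\le1/\im z$ and $\|G\|_{HS}^2=|\im\Tr G|/\im z$. Adding $dP$ to the matrix, with $d$ real, changes $\Tr QG$ by $d\Tr QGPG+O(d^2\|G\|^2_{HS})$. In particular $S_0^Q=\Tr Q(z-\hat A)^{-1}+O(B\delta)$.

Suppose that $|S^Q_{j-1}|\le B+1$ for both $Q$. Let $G$ be the resolvent obtained from $G_{j-1}$ by adding $g^2P/e_j$ to the matrix. Then $\|G\|_{HS}^2+|\Tr PG|\lesssim B$ and
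\[
\Tr QG=\Tr QG_{j-1}+\frac{g^2}{e_j}\Tr PGQG+O(Be_j^{-2}).
\]
With $\xi=g^2{\bf v}_j^TG{\bf v}_j$, the Schur complement formula gives
\[
\Tr QG_j=\Tr QG+\frac{\vartheta+g^2{\bf v}_j^TGQG{\bf v}_j}{z-e_j-\xi},
\]
where $\vartheta=1$ for $Q=1$ and $\vartheta=0$ for $Q=P$. Since $\im(z-\xi)\ge\im z$, we have $(z-e_j-\xi)^{-1}=-e_j^{-1}+O((1+|\xi|^2)e_j^{-2})$. Given the earlier vectors, both quadratic forms in ${\bf v}_j$ have all their norms $O(B)$. Hence
\[
S_j^Q-S_{j-1}^Q=-\frac{g^2}{e_j}\big({\bf v}_j^TGQG{\bf v}_j-\Tr PGQG\big)+\mbox{remainder}.
\]
The first term is a martingale difference of conditional $q$-norm $O(B/|e_j|)$. The remainder has conditional $q$-norm $O(B^3/e_j^2)$.

Stop at the first $j$ for which some $S_j^Q$ differs from $\Tr Q(z-\hat A)^{-1}$ by more than $\eps$, or at $j=k$ if there is none. By the inequalities of Burkholder and Minkowski the stopped differences have $q$-norm $O(B^3\delta)$. Markov's inequality completes the proof. $\Box$

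\medskip
Let the two blocks now have any independent regular spectra. Denote by $\G^{L_1,L_2}$ the trace obtained when block $p$ retains only its levels in $[-L_p,L_p]$, where $1\le L_p\le\infty$.

To bound this trace, take $L\ge1$ and delete the levels of the first block in $[-L,L]$. What is left is the second block with remote levels adjoined. By (\ref{reg}) and (\ref{tails}), outside an event of probability $O(L^{-q})$ for every $q$, at most $L^2$ levels were deleted and Lemma 1 applies with $B=L^{1/10}$, $\delta=L^{-2/5}$, $\eps=1$. Restoring the deleted levels changes the resolvent by a matrix of rank $O(L^2)$ and norm $O(1)$. As $L$ is arbitrary, $\G^{L_1,L_2}$ and its partial traces over the two blocks have uniformly bounded moments of all orders.

We can therefore apply Lemma 1 twice more, with the same $B,\delta$ and with $\eps=L^{-1/20}$. We pass first from $\G^{L,L}$ to $\G^{L,\infty}$ and then from $\G^{L,\infty}$ to $\G$. For fixed $L$ the joint law of $\G^{L,L}$ and $\G'^{L,L}$ converges, by the convergence of the two spectra. This proves

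\medskip\noindent{\bf Proposition 1.} {\it For independent regular spectra, $\G$ has bounded moments, and $\|\G-\G^{L,\infty}\|_2\to0$ as $L\to\infty$, uniformly in the matrix sizes. The quantities $\la\G\ra$, $\Cov(\G,\G')$ and $\Cov(\G,\ol{\G'})$ have limits which depend on the spectra only through their limiting point processes.}

\section{Average over the second subsystem}

By Proposition 1 we may take $\hat H_2$ from the ensemble (\ref{lor}) with $\rho=\rho_2$. For the first block we may take the points $e_1,\dots,e_M$ of its limiting process in $[-L,L]$, since that process obeys (\ref{reg}) by Fatou's lemma. We let $n\to\infty$ and then $L\to\infty$. For the moment the $e_j$ are held fixed.

Orthogonal invariance of $\hat H_2$ allows us to write $\hat V=\sqrt n\,(\hat S,0)$, where $\hat S=(\hat V\hat V^T/n)^{1/2}$ tends to the $M\times M$ unit matrix in probability. Let $\hat W(z)$ be $n$ times the upper left $M\times M$ block of $(z-\hat H_2)^{-1}$. Then
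\[
\G=\Tr\,(z-\hat H_2)^{-1}+\Tr\big[(z-\hat H_1-g^2\hat S\hat W\hat S)^{-1}(1-g^2\hat S\,\partial_z\hat W\hat S)\big].
\]
The matrix $\hat S\hat W\hat S=\hat V(z-\hat H_2)^{-1}\hat V^T$ and its derivative are bounded in probability, and the inverse in the second term has norm at most $1/\im z$. So replacing $\hat S$ by $1$ changes $\G$ by an amount which tends to zero in probability. The second term is $O(M)$ by the rank bound, so the change also tends to zero in mean square. We put $\hat S=1$ from now on.

Then $\det(z-{\cal H})$ is a constant multiple of $\prod_j(z-e_j)\det(\hat w-\hat X)$, where $\hat w$ is diagonal with entries
\[
w_j=\frac{\pi\rho_2z}{n}-\frac{\gamma}{z-e_j}\quad(j\le M),\qquad w_j=\frac{\pi\rho_2z}{n}\quad(j>M).
\]
These lie in the upper half-plane, so $r_j=(1+iw_j)/(1-iw_j)$ lies in the unit disc. The identity $2i(\hat X-\hat w)=(1-i\hat w)(1-\hat r\hat U)(1+i\hat X)$ gives
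\be\label{split}
\G=\sum_{j=1}^M\frac1{z+i\gamma-e_j}-i\pi\rho_2+o(1)+\partial_z\ell(\hat r),\qquad \ell(\hat r)=\log\det(1-\hat r\hat U),
\ee
where the $o(1)$ is nonrandom. Invariance under $\hat U\to e^{i\theta}\hat U$ shows that $\la\ell(\hat r)\ra=0$ and $\la\ell(\hat r)\ell(\hat r')\ra=0$. The mean of (\ref{split}) is thus the Lorentzian broadening mentioned in the Introduction.

It remains to find $\la\ell(\hat r)\ol{\ell(\hat r')}\ra$. On the domain $-1<\nu_0<0<\nu_1,\nu_2$ introduce
\be\label{mu}
d\mu=\frac12\,\frac{|\nu_0(1+\nu_0)|\,|\nu_1-\nu_2|\;d\nu_0\,d\nu_1\,d\nu_2}{\prod_{l=1,2}\sqrt{\nu_l(1+\nu_l)}\,(\nu_l-\nu_0)^2},\qquad \tau=\frac{\nu_1+\nu_2}2-\nu_0,
\ee
and the channel factor
\[
\phi(T)=\frac{1+\nu_0T}{(1+\nu_1T)^{1/2}(1+\nu_2T)^{1/2}}.
\]
All square roots are principal. For $|1-T|\le1$ each of the three factors of $\phi$ has modulus at most one, and therefore
\be\label{phib}
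|\phi(T)|\le1,\qquad|\phi(T)-1|\le\tau|T|.
\ee

\medskip\noindent{\bf Lemma 2.} {\it We have $\int\min(\tau,1)\,d\mu<\infty$. For the COE of any size $n$, and diagonal $\hat r,\hat r'$ with entries in the open unit disc,}
\be\label{vwz}
\big\la\ell(\hat r)\,\ol{\ell(\hat r')}\big\ra=\int d\mu\,\Big[\prod_{j=1}^n\phi\big(1-r_j\ol{r'_j}\big)-\phi(1)^n\Big].
\ee

The measure and the channel factor are those of Efetov \cite{Efetov} and of Verbaarschot, Weidenm\"uller and Zirnbauer \cite{VWZ}. Equation (\ref{vwz}) is a finite-$n$ counterpart of the time delay correlator obtained by supersymmetry in \cite{LSSS}, and the link between such integrals and Jack polynomials goes back to \cite{Ha}. We give a direct proof.

We recall four facts about the zonal polynomials $C_\m$, which we regard as polynomials in the power sums $p_1,p_2,\dots$. For a matrix argument, $p_k$ is the trace of the $k$th power, and $C_\m$ vanishes if the length $l(\m)$ of the partition exceeds the matrix size. Put $(a)_\m=\prod_i(a-\frac{i-1}2)_{m_i}$. Let $D_\m$ be the multiple of $C_\m$ which equals $(a)_\m$ when all $p_k=2a$.

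(i) The Cauchy identity \cite{Macdonald} reads
\be\label{cauchy}
\exp\sum_{k\ge1}\frac{p_kp'_k}{2k}=\sum_\m\frac{D_\m(p)\,C_\m(p')}{|\m|!}.
\ee

(ii) For the $n\times n$ COE and partitions of length at most $n$, the Faraut-Kor\'anyi orthogonality relations \cite{FK} state that
\be\label{fk}
\big\la C_\m(\hat r\hat U)\,\ol{C_{\m'}(\hat r'\hat U)}\big\ra=\delta_{\m\m'}\,|\m|!\,\frac{C_\m(\hat r\ol{\hat r'})}{(\frac{n+1}2)_\m}.
\ee

(iii) For the probability density on $(0,1)^d$ proportional to
\be\label{beta}
\prod_{i<j}|u_i-u_j|\prod_iu_i^{b-(d+1)/2}(1-u_i)^{c-b-(d+1)/2},
\ee
the mean of $D_\m$ is $(d/2)_\m(b)_\m/(c)_\m$ \cite[Theorem 7.2.10]{Muirhead}.

(iv) For symmetric $\hat A,\hat B$ and a Haar orthogonal $\hat O$, all of size at least $l(\m)$, one has $\la C_\m(\hat A\hat O\hat B\hat O^T)\ra=C_\m(\hat A)C_\m(\hat B)/C_\m(\hat 1)$ \cite[Theorem 7.2.5]{Muirhead}.

\medskip\noindent{\it Proof of Lemma 2.} In the variables $u_l=\nu_l/(1+\nu_l)$ the domain is $u_0<0<u_1,u_2<1$, and
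\[
d\mu=\frac{|u_0|\,|u_1-u_2|\;du_0\,du_1\,du_2}{2\sqrt{u_1u_2}\,(u_1-u_0)^2(u_2-u_0)^2},\qquad
\phi(1)=\frac{\sqrt{(1-u_1)(1-u_2)}}{1-u_0}.
\]
Putting $u_0=-\varrho$ and $u_l=\varrho\tan^2(\theta_l/2)$ with $0<\theta_l<\pi$, we get
\be\label{polar}
d\mu=\frac{d\varrho}{\varrho}\cdot\frac14|\cos\theta_1-\cos\theta_2|\,d\theta_1d\theta_2 .
\ee
The angular factor has total mass 2. Also, the region $u_0\le-1$ has finite measure. Hence $\min(|u|,1)$ is integrable, where $|u|=\max_l|u_l|$, and so is $\min(\tau,1)$.

Put $R_j=r_j\ol{r_j'}$ and $p_k=u_1^k+u_2^k-2u_0^k$. By (\ref{cauchy}) the integrand in (\ref{vwz}) has the Taylor series
\[
\phi(1)^n\sum_{\m\ne0}D_\m(p)\,C_\m(\hat R)/|\m|!\,.
\]
The integrand is $O(\min(|u|,1))$, so the integral is analytic in the $R_j$ and can be expanded term by term.

On the other side, differentiating (\ref{cauchy}) with $p_k=2a$ at $a=0$ gives $-\ell(\hat r)=\sum_\m\zeta_\m C_\m(\hat r\hat U)/|\m|!$, where $\zeta_\m=\partial_a(a)_\m|_{a=0}$. In view of (\ref{fk}) we must show that
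\be\label{moment}
\int D_\m(p)\,\phi(1)^{2c-1}d\mu=\frac{\zeta_\m^2}{(c)_\m}
\ee
for $c=(n+1)/2$ and $1\le l(\m)\le n$. Using (\ref{cauchy}) with $l(\m)$ variables $R_j$, we see that $D_\m(p)$ has degree at most $l(\m)$ in $u_0$. So both sides of (\ref{moment}) are analytic for $\re(2c-1)>l(\m)$ and continuous up to the boundary. It suffices to treat large real $c$. We show that both sides satisfy the same recursion.

Define a linear functional on polynomials in the $p_k$ by $E_{a,b}D_\m=(a)_\m(b)_\m/(c)_\m$. For $a=d/2$ it is the mean under (\ref{beta}). Integration by parts along the vector field with components $v(u_i)=u_i^k(1-u_i)$, $k\ge1$, gives $E_{a,b}({\cal D}_kF)=0$ for every monomial $F$. Here, with $p_0=2a$,
\begin{align}
{\cal D}_kF={}&\sum_{j\ge1}j(p_{j+k-1}-p_{j+k})\frac{\partial F}{\partial p_j}
+\frac F2\Big[\sum_{i=0}^{k-1}p_ip_{k-1-i}-\sum_{i=0}^{k}p_ip_{k-i}\Big]\nonumber\\
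&+F\Big[\Big(b-a+\frac{k-1}2\Big)p_{k-1}-\Big(c-2a+\frac{k-1}2\Big)p_k\Big].\label{loop}
\end{align}
This relation holds for all positive integers $d$ and all large $b$ and $c-b$. Being rational in $a,b,c$, it holds identically.

If $F$ has no constant term, $E_{a,b}F$ is divisible by $ab$. Let ${\cal L}F$ be the quotient at $a=b=0$, so that ${\cal L}D_\m$ is the right side of (\ref{moment}). Among the polynomials ${\cal D}_kF$, only ${\cal D}_11=2ab-cp_1$ has a constant term. Writing ${\cal D}^0_k$ for ${\cal D}_k$ at $a=b=0$, we obtain
\be\label{rec}
{\cal L}p_1=2/c,\qquad{\cal L}({\cal D}_k^0F)=0\quad\mbox{for }(k,F)\ne(1,1).
\ee
Give $p_k$ degree $k$. Every nonconstant monomial has the form $p_kF$, and ${\cal D}^0_kF$ equals $-cp_kF$ plus terms of no higher degree that are independent of $c$. So (\ref{rec}) determines ${\cal L}$ up to any given degree, once $c$ is large enough.

Now put $\epsilon_1=\epsilon_2=1$ and $\epsilon_0=-2$, so that $p_k=\sum_l\epsilon_lu_l^k$ and $p_0=0$. The measure $\phi(1)^{2c-1}d\mu$ has the density
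\[
\frac12\prod_{l<m}|u_l-u_m|^{\epsilon_l\epsilon_m}\prod_lf(u_l)^{\epsilon_l},\qquad f(u)=|u|^{-1/2}(1-u)^{c-1/2}.
\]
The divergence of the field $v$ with respect to this density is
\[
\frac12\sum_{l,m}\epsilon_l\epsilon_m\frac{v(u_l)-v(u_m)}{u_l-u_m}+\sum_l\Big(1-\frac{\epsilon_l^2}2\Big)v'(u_l)+\sum_l\epsilon_l\,v(u_l)\frac{f'(u_l)}{f(u_l)},
\]
where the diagonal terms of the first sum are read as derivatives. For $\epsilon_l=1$ and $\epsilon_l=-2$ we have $1-\epsilon_l^2/2=\epsilon_l/2$. The divergence of $Fv$ is therefore exactly ${\cal D}_k^0F$.

To integrate by parts, insert the cutoff $\chi_\delta=\prod_l\chi(|u_l|/\delta)$, where $\chi$ is smooth, nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. For large $c$ there are no boundary terms at $u_{1,2}=1$ or $u_0=-\infty$, so
\[
\int\chi_\delta\,({\cal D}_k^0F)\,\phi(1)^{2c-1}d\mu=-\int F\,(v\cdot\nabla\chi_\delta)\,\phi(1)^{2c-1}d\mu .
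\]
The function $v\cdot\nabla\chi_\delta$ is $O(|u|^{k-1})$ and tends to zero pointwise as $\delta\to0$. For $(k,F)\ne(1,1)$ the right side thus tends to zero by dominated convergence.

For $(k,F)=(1,1)$ we have $v\cdot\nabla\chi_\delta=(1+O(\delta))\varrho\,\partial_\varrho\chi_\delta$. In the coordinates (\ref{polar}) the radial integral is bounded and tends to 1 on each ray. The right side therefore tends to $-2$, while ${\cal D}^0_11=-cp_1$. So integration against $\phi(1)^{2c-1}d\mu$ satisfies (\ref{rec}), which proves (\ref{moment}). $\Box$

\medskip
We apply $\partial_z\partial_{\ol{z'}}$ to (\ref{vwz}) and let $n\to\infty$. For $j>M$ we have $1-r_j\ol{r_j'}=2\pi\rho_2s/n+O(n^{-2})$, so these factors together tend to $e^{-2\pi\rho_2s\tau}$. For $j\le M$ the same quantity tends to $T(e_j)$, where
\be\label{T}
T(e)=1-\frac{(z-e-i\gamma)(\ol{z'}-e+i\gamma')}{(z-e+i\gamma)(\ol{z'}-e-i\gamma')}.
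\ee
By (\ref{phib}) and Cauchy's estimates the differentiated integrand is $O((M+1)\min(\tau,1))$, uniformly in $n$. The covariance at fixed $e_j$ therefore tends to
\[
\int d\mu\;\partial_z\partial_{\ol{z'}}\big[e^{-2\pi\rho_2s\tau}\,\Pi_L\big],\qquad\Pi_L=\prod_{|e_j|\le L}\phi(T(e_j)).
\]
The conditional second moments of $\G$ are $O((M+1)^2)$, so this limit commutes with the average over the $e_j$.

Finally let $L\to\infty$. Since $T(e)={\rm const}/e+O(e^{-2})$, the bounds (\ref{tails}) show that $\Pi_L$ converges in probability to a limit $\Pi$. For small $\tau$ we have $\log\phi(T)=-\tau T+O(\tau^2|T|^2)$, and hence $\la|\Pi_L-1|\ra\lesssim\min(\tau,1)$ uniformly in $L$. Dominated convergence applies once more. Adding the covariance of the conditional means in (\ref{split}), we arrive at

\medskip\noindent{\bf Proposition 2.} {\it Let $\hat H_2$ be a GOE matrix as in (\ref{model}), and let $\hat H_1$ have any independent regular spectrum with limiting process $\{e_j\}$. Put $\G_1(z)=\lim_{L\to\infty}\sum_{|e_j|\le L}(z-e_j)^{-1}$. Then
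\be\label{general}
\lim\Cov(\G,\G')=\Cov\big(\G_1(z+i\gamma),\G_1(z'+i\gamma')\big)+\int d\mu\;\partial_z\partial_{\ol{z'}}\big[e^{-2\pi\rho_2s\tau}\la\Pi\ra\big].
\ee
Moreover $\la\G\ra\to\la\G_1(z+i\gamma)\ra-i\pi\rho_2$ and $\Cov(\G,\ol{\G'})\to\Cov\big(\G_1(z+i\gamma),\ol{\G_1(z'+i\gamma')}\big)$.}

\medskip
With no first block the same calculation describes a single GOE. So if $\{e_j\}$ is the GOE process of density $\rho_1$, then $\la\G_1\ra=-i\pi\rho_1$, $\Cov(\G_1(z),\ol{\G_1(z')})=0$, and
\be\label{single}
\Cov(\G_1(z),\G_1(z'))=\int d\mu\;\partial_s^2\,e^{-2\pi\rho_1s\tau}.
\ee
This is Efetov's formula \cite{Efetov}.

\section{Average over the first subsystem}

Each function $1+\nu_lT(e)$ is a ratio of two quadratic polynomials in $e$, and the common denominator cancels in $\phi$. We are therefore led to the average
\be\label{Zn}
Z_n(x,x')=\Big\la\prod_{j=1}^n\frac{(x_0+ie_j)(x_0'-ie_j)}{\prod_{l=1,2}(x_l+ie_j)^{1/2}(x_l'-ie_j)^{1/2}}\Big\ra
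\ee
over the eigenvalues of the ensemble (\ref{lor}) with $\pi\rho=1$. Here $x_0,x_0'$ are arbitrary complex numbers, and $x_l,x_l'$ have positive real parts for $l=1,2$.

Put $(a_0,a_1,a_2)=(-1,\frac12,\frac12)$ and $\alpha_l=(n-x_l)/(n+x_l)$, and define $\alpha_l'$ in the same way. The eigenvalues of $1-\alpha_l\hat U$ are $2n(x_l+ie_j)/[(n+x_l)(n+ie_j)]$. Since $\sum_la_l=0$, we get
\begin{align}
Z_n&=J\prod_{l=0}^2\Big[\Big(1+\frac{x_l}n\Big)\Big(1+\frac{x_l'}n\Big)\Big]^{-na_l},\label{ZJ}\\
J&=\Big\la\prod_{l=0}^2\det(1-\alpha_l\hat U)^{-a_l}\det(1-\alpha_l'\hat U^{-1})^{-a_l}\Big\ra.\nonumber
\end{align}
We expand $J$ in zonal polynomials, as is done for circular ensembles in \cite{Matsumoto}, and then sum the series. Let $p_k=2\sum_la_l\alpha_l^k$ and $p_k'=2\sum_la_l\alpha_l'^{\,k}$. Equations (\ref{cauchy}) and (\ref{fk}) give
\be\label{series}
J=\sum_{l(\m)\le n}\lambda_\m\frac{D_\m(p)\,C_\m(p')}{|\m|!},\qquad
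\lambda_\m=\frac{(\frac n2)_\m}{(\frac{n+1}2)_\m}=\prod_{j\ge1}\frac{n+2j-1-m^*_j}{n+2j-1},
\ee
where $m_j^*$ are the column lengths of $\m$. The last product defines $\lambda_\m$ for all partitions. Let $I$ be the series (\ref{series}) without the restriction on the length, regarded as a power series in the $\alpha_l,\alpha_l'$.

To sum $I$, keep $p'$ as it is, but replace the $a_l$ in $p$ by numbers $\tilde a_l$ such that the $2\tilde a_l$ are positive integers with sum at most $n+1$. Let $\hat A$ be the diagonal matrix of size $n+1$ in which $\alpha_l$ occurs $2\tilde a_l$ times and the other entries vanish. Let ${\bf v}$ be a uniformly distributed real unit vector. By fact (iv),
\[
\lambda_\m D_\m(\hat A)=\big\la D_\m\big(\hat A(1-{\bf v}{\bf v}^T)\big)\big\ra,
\]
both sides being zero when $l(\m)>n+1$. So $I=\la\prod_m\det(1-\alpha'_m\hat A(1-{\bf v}{\bf v}^T))^{-a_m}\ra$ by (\ref{cauchy}). The formula for the determinant of a rank one perturbation turns this into
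\be\label{I}
I=\prod_{l,m=0}^2(1-\alpha_l\alpha_m')^{-2\tilde a_la_m}\;\Big\la\prod_{m=0}^2\Big(1+\sum_{l=0}^2t_lb_{lm}\Big)^{-a_m}\Big\ra,\qquad b_{lm}=\frac{\alpha_l\alpha_m'}{1-\alpha_l\alpha_m'}.
\ee
Here $t_l$ is the squared length of the part of ${\bf v}$ belonging to $\alpha_l$. With $c=(n+1)/2$, these variables have the Dirichlet moments
\be\label{dir}
\big\la t_0^{k_0}t_1^{k_1}t_2^{k_2}\big\ra=\frac{(\tilde a_0)_{k_0}(\tilde a_1)_{k_1}(\tilde a_2)_{k_2}}{(c)_{k_0+k_1+k_2}}.
\ee

Each Taylor coefficient on either side of (\ref{I}) is polynomial in the $\tilde a_l$ and rational in $n$, without poles for $n>0$. Hence (\ref{I}), with the average defined by (\ref{dir}), remains true for $\tilde a_l=a_l$. In that case only $k_0=0$ and $k_0=1$ contribute. Put $h_m=1+t_1b_{1m}+t_2b_{2m}$, and let $\la\cdot\ra_c$ denote the average over the Dirichlet law of $(t_1,t_2,1-t_1-t_2)$ with parameters $(\frac12,\frac12,c-1)$. Using $(c)_{k+1}=c\,(c+1)_k$ we find
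\begin{align}
I={}&\frac{\prod_{l=1,2}(1-\alpha_0\alpha_l')(1-\alpha_l\alpha_0')}{(1-\alpha_0\alpha_0')^2\prod_{l,m=1,2}(1-\alpha_l\alpha_m')^{1/2}}\nonumber\\
&\times\Big\{\Big\la\frac{h_0}{h_1^{1/2}h_2^{1/2}}\Big\ra_c+\frac1c\Big\la\frac1{h_1^{1/2}h_2^{1/2}}\Big[h_0\Big(\frac{b_{01}}{2h_1}+\frac{b_{02}}{2h_2}\Big)-b_{00}\Big]\Big\ra_{c+1}\Big\}.\label{Iexp}
\end{align}
When $\alpha_{1,2}$ and $\alpha'_{1,2}$ lie in the unit disc we have $\re h_{1,2}\ge\frac12$, so (\ref{Iexp}) is analytic in these variables. By inspection, $P_0=(1-\alpha_0\alpha_0')^3I$ is a polynomial of degree at most 3 in each of $\alpha_0,\alpha_0'$.

We now restore the restriction on the length. The terms with $l(\m)=n+1$ have $\lambda_\m=0$. By the branching rule \cite[Ch.~VI]{Macdonald}, $D_\m(p)$ is a combination of the terms $D_{\bf k}(\alpha_1,\alpha_2)\,\alpha_0^{|\m|-|{\bf k}|}$ with ${\bf k}\subset\m$ and $l({\bf k})\le2$. For $l(\m)\ge n+2$ it is therefore divisible by $\alpha_0^n$, and likewise $C_\m(p')$ is divisible by $\alpha_0'^{\,n}$. So $J-I$ is divisible by $(\alpha_0\alpha_0')^n$. Since $J$ has degree at most $n$ in each of $\alpha_0,\alpha_0'$,
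\[
(1-\alpha_0\alpha_0')^3J=P_0+(\alpha_0\alpha_0')^nP_1,
\]
where $P_1$ also has degree at most 3 in each variable.

The definition of $J$ gives the symmetry $J(\alpha_0,\alpha_0')=(\alpha_0\alpha_0')^nJ(1/\alpha_0',1/\alpha_0)$. For $n\ge4$ the two groups of monomials above are disjoint, and this symmetry exchanges them. Therefore
\be\label{J}
J=I(\alpha_0,\alpha_0')+(\alpha_0\alpha_0')^n\,I(1/\alpha_0',1/\alpha_0),\qquad n\ge4 .
\ee

The limit $n\to\infty$ is now elementary. Put $x_{lm}=x_l+x_m'$. Then $c(1-\alpha_l\alpha_m')\to x_{lm}$, $b_{lm}/c\to1/x_{lm}$ and $(\alpha_0\alpha_0')^n\to e^{-2x_{00}}$. The variables $ct_1,ct_2$ converge, with bounded moments, to independent Gamma variables of shape $\frac12$. Equations (\ref{ZJ}), (\ref{Iexp}) and (\ref{J}) give locally uniform convergence of $Z_n$ away from the zeros of the denominators. As $Z_n$ is polynomial in $x_0,x_0'$, the maximum principle extends the convergence to those points. We have proved

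\medskip\noindent{\bf Proposition 3.} {\it For $\re x_{1,2}>0$ and $\re x'_{1,2}>0$, the average (\ref{Zn}) converges locally uniformly to
\be\label{Z}
Z(x,x')=Y(x_0,x_0')+Y(-x_0',-x_0).
\ee
Here, with $x_{lm}=x_l+x_m'$ and $h_m=1+t_1/x_{1m}+t_2/x_{2m}$,
\begin{align}
Y(x_0,x_0')={}&e^{x_{00}-(x_{11}+x_{22})/2}\;\frac{x_{01}x_{02}x_{10}x_{20}}{x_{00}^2\prod_{l,m=1,2}x_{lm}^{1/2}}\nonumber\\
&\times\int_0^\infty\!\!\int_0^\infty\frac{e^{-t_1-t_2}\,dt_1dt_2}{\pi\sqrt{t_1t_2}\;h_1^{1/2}h_2^{1/2}}\Big[h_0\Big(1+\frac1{2x_{01}h_1}+\frac1{2x_{02}h_2}\Big)-\frac1{x_{00}}\Big].\label{Y}
\end{align}
The function $Z$ is analytic, and entire in $x_0,x_0'$. It equals 1 when $x_0=x_1=x_2$ and $x_0'=x_1'=x_2'$.}

\section{Two-level correlations}

We return to the model (\ref{model}) and identify the arguments of $Z$. Put $y=\pi\rho_1s/2$ and $\tilde e=\pi\rho_1\big(e-(z+\ol{z'})/2\big)$. Substitution in (\ref{T}) gives
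\be\label{factor}
1+\nu_lT(e)=\frac{(x_l+i\tilde e)(x_l'-i\tilde e)}{(y+\kappa+i\tilde e)(y+\kappa'-i\tilde e)},
\ee
where
\be\label{x}
x_l-x_l'=(\kappa-\kappa')(1+2\nu_l),\qquad x_lx_l'=(y+\kappa)(y+\kappa')+2\nu_ly(\kappa+\kappa').
\ee
The two solutions of (\ref{x}) are related by $(x_l,x_l')\to(-x_l',-x_l)$. For $l=0$ the choice does not affect (\ref{Z}).

For $l=1,2$ the left side of (\ref{factor}) has positive real part on the real $e$ axis and tends to 1 at infinity. By the argument principle the numerator, like the denominator, has one zero in each half of the $e$ plane. Take the solution with $\re(x_l+x_l')>0$. Then $\prod_j\phi(T(e_j))$ is a product of the form (\ref{Zn}) in the variables $\pi\rho_1e_j$, with the admissible arguments $x_l+d$ and $x_l'-d$, where $d=-i\pi\rho_1(z+\ol{z'})/2$. The branches agree, as one sees by letting $e\to\infty$. The shift $d$ drops out of (\ref{Z}).

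For the Lorentzian ensemble of density $\rho_1$, this product converges in distribution to $\Pi$, by regularity and (\ref{tails}). It is bounded by 1, so $\la\Pi\ra=Z(x,x')$. Inserting this and (\ref{single}) into (\ref{general}), we obtain our first main result.

\medskip\noindent{\bf Theorem 1.} {\it In the model (\ref{model}) fix $\rho_1,\rho_2>0$, real $g,g'$, and $z,z'$ in the upper half-plane. As $N_1,N_2\to\infty$ we have $\la\G\ra\to-i\pi(\rho_1+\rho_2)$, $\Cov(\G,\ol{\G'})\to0$, and
\be\label{main}
\Cov(\G,\G')\to{\cal C}(s)=\int d\mu\;\frac{\partial^2}{\partial s^2}\Big\{e^{-2(\pi\rho_1s+\kappa+\kappa')\tau}+e^{-2\pi\rho_2s\tau}Z(x,x')\Big\}.
\ee
Here $s,\kappa,\kappa'$ are given by (\ref{par}), $\mu$ and $\tau$ by (\ref{mu}), and $Z$ by (\ref{Z}) and (\ref{Y}). The arguments solve (\ref{x}) with $y=\pi\rho_1s/2$ and $\re(x_l+x_l')>0$ for $l=1,2$. The integral converges absolutely.}

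\medskip
Next we put $g'=g\ne0$ and pass to real energies. Now
\be\label{xs}
x_l=x_l'=\sqrt{(y+\kappa)^2+4y\kappa\nu_l}\,.
\ee
Choosing $z=-\ol{z'}=is/2$, we have $T(e)=2s\gamma/[e^2+(s/2+\gamma)^2]$, and $\int|T(e)|\,de\le2\pi|s|$ by the Cauchy-Schwarz inequality. So (\ref{phib}) gives
\be\label{Zb}
|Z|\le1,\qquad|Z-1|\le2\pi\rho_1|s|\,\tau .
\ee
The real parts of $x_{1,2}$ stay positive on the imaginary $s$ axis, so $Z$ is continuous up to that axis. The function
\be\label{F}
{\cal F}(s)=\int d\mu\,\Big\{e^{-4\kappa\tau}\big(e^{-2\pi\rho_1s\tau}-1\big)+e^{-2\pi\rho_2s\tau}Z(x,x)-1\Big\}
\ee
is therefore continuous for $\re s\ge0$. It satisfies ${\cal F}(0)=0$, ${\cal F}(\ol s)=\ol{{\cal F}(s)}$, and ${\cal F}''={\cal C}$ for $\re s>0$.

It is also smooth up to the boundary, away from $s=0$. To see this, let $s$ lie in a small disc about a nonzero imaginary point. Then $\im x_l^2=2\im y\,(\re y+\kappa+2\kappa\nu_l)$, so $\re x_l\gtrsim(1+\nu_l)^{1/2}$ for $l=1,2$. Since $Z$ is even and entire in $x_0$, it is analytic in the whole disc. In (\ref{Y}) we have $|h_{1,2}|\ge1$, and the denominators $x_{0l},x_{l0}$ cancel against the prefactor. The maximum principle in the bounded variable $x_0$ then shows that $Z$ decays exponentially in $\sqrt{\nu_1}+\sqrt{\nu_2}$. Near $\nu=0$ we have $Z-1=O(\tau)$ by analyticity. By Cauchy's estimates, every $s$-derivative of the integrand in (\ref{F}) is $O(\min(\tau,1))$ on a smaller half-disc $\re s\ge0$. This proves the smoothness.

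Let $\delta_\eta(E)=\eta/[\pi(E^2+\eta^2)]$, and let $f_1,f_2$ be bounded real functions of compact support. Theorem 1 and the moment bounds of Proposition 1 give
\be\label{smooth}
\Cov\big(\Tr(f_1*\delta_\eta)({\cal H}),\Tr(f_2*\delta_\eta)({\cal H})\big)\to\iint\frac{f_1(E)f_2(E')}{2\pi^2}\re{\cal F}''\big(2\eta-i(E-E')\big)\,dE\,dE' .
\ee

It remains to remove the smoothing. If $f$ is continuous with compact support, then $|f-f*\delta_\eta|\le\eps\delta_1$ for any $\eps>0$ and all small $\eta$, and $\Tr\delta_1({\cal H})$ has bounded moments. If $f$ is the indicator of $[0,\omega]$, we add $2\pi\eps[\delta_\eps(E)+\delta_\eps(E-\omega)]$ to this bound. The mean square of $\eps\Tr\delta_\eps({\cal H}-E)$ tends to
\[
\eps^2\big[(\rho_1+\rho_2)^2+{\cal F}''(2\eps)/2\pi^2\big].
\]
This vanishes as $\eps\to0$, by Cauchy's estimate and the continuity of ${\cal F}$ at 0. So in both cases the limit $\eta\to0$ commutes with $N_p\to\infty$. For the indicator the right side of (\ref{smooth}) equals $\pi^{-2}\re[{\cal F}(2\eta)-{\cal F}(2\eta+i\omega)]$. This gives the final formula.

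\medskip\noindent{\bf Theorem 2.} {\it In the model (\ref{model}) fix $\rho_1,\rho_2>0$ and $g\ne0$, and put $\kappa=\pi^2\rho_1\rho_2g^2$. As $N_1,N_2\to\infty$, the variance of the number of eigenvalues in a fixed interval $[0,\omega]$ converges to
\be\label{var}
\Sigma^2(\omega)=\frac1{\pi^2}\re\int d\mu\,\Big\{e^{-4\kappa\tau}\big(1-e^{-2\pi i\rho_1\omega\tau}\big)+1-e^{-2\pi i\rho_2\omega\tau}Z(x,x)\Big\},
\ee
where $x$ is given by (\ref{xs}) with $y=i\pi\rho_1\omega/2$. The integral converges absolutely, and for $\omega>0$ it may be differentiated under the integral sign any number of times. The limiting two-level correlation function is
\be\label{R2}
R_2(\omega)=(\rho_1+\rho_2)^2+\frac12\,\frac{d^2\Sigma^2}{d\omega^2},\qquad\omega>0 .
\ee
That is, $\la\Tr f_1({\cal H})\Tr f_2({\cal H})\ra\to\iint f_1(E)f_2(E')R_2(|E-E'|)\,dE\,dE'$ for continuous $f_1,f_2$ with disjoint compact supports.}

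\section{Limiting cases and discussion}

Comparing (\ref{single}) with the known GOE two-level function \cite{mehta} shows that the image of $\mu$ under $\tau$ is $K(\tau)\tau^{-2}d\tau$, where $K$ is the GOE form factor:
\[
K(\tau)=2\tau-\tau\log(1+2\tau)\quad(\tau\le1),\qquad K(\tau)=2-\tau\log\frac{2\tau+1}{2\tau-1}\quad(\tau\ge1).
\]
The GOE number variance at unit density is thus $\Sigma^2_{\rm GOE}(\omega)=\pi^{-2}\int(1-\cos2\pi\omega\tau)\,d\mu$. At $g=g'=0$ we have $Z=1$, and (\ref{main}) reduces to the sum of two GOE terms.

If only $g'=0$, then (\ref{x}) gives $x_l'=y$ and $x_l=y+\kappa(1+2\nu_l)$. In this case $J=1$ in (\ref{ZJ}), so $Z=e^{-2\kappa\tau}$ and
\[
{\cal C}(s)=\int d\mu\;e^{-2\kappa\tau}\,\partial_s^2\big(e^{-2\pi\rho_1s\tau}+e^{-2\pi\rho_2s\tau}\big).
\]
The two unperturbed correlation functions are convolved with Lorentzians of half-widths $\pi\rho_2g^2$ and $\pi\rho_1g^2$. These are the distributions of the second order level shifts found in \cite{EF}. For this correlator they give the exact answer at every coupling.

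To treat long intervals, let $y\to i\infty$ in (\ref{xs}). Then $x_l=y+\kappa(1+2\nu_l)+O(1/|y|)$, where we choose the sign of $x_0$ accordingly. In (\ref{Z}) the first term tends to $e^{-4\kappa\tau}$ and the second is $O(|y|^{-4})$. This holds locally uniformly for complex $\nu$ with $\re\nu_{1,2}>-\frac12$. Since $Z=1$ at $\nu=0$, Cauchy's estimates and (\ref{Zb}) give $|Z-1|\lesssim\min(\tau,1)$ uniformly for large $\omega$.

Now subtract from (\ref{var}) its value for uncoupled blocks. The difference is
\[
-\frac1{\pi^2}\re\int d\mu\,\Big\{\big(1-e^{-4\kappa\tau}\big)\big(1-e^{-2\pi i\rho_1\omega\tau}\big)+e^{-2\pi i\rho_2\omega\tau}(Z-1)\Big\}.
\]
By dominated convergence we may replace $Z$ by $e^{-4\kappa\tau}$, and the Riemann-Lebesgue lemma removes the oscillating terms.

\medskip\noindent{\bf Corollary 1.} {\it For fixed $g\neq0$ and $\omega\to\infty$, the limiting number variance satisfies}
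\be\label{offset}
\Sigma^2(\omega)=\Sigma^2_{\rm GOE}(\rho_1\omega)+\Sigma^2_{\rm GOE}(\rho_2\omega)-\frac1{\pi^2}\int_0^\infty\frac{K(\tau)}{\tau^2}\big(1-e^{-4\pi^2\rho_1\rho_2g^2\tau}\big)d\tau+o(1).
\ee

The offset is strictly increasing in $g^2$, so for given densities it determines the mean square mixing element.

The opposite limit, $\kappa\to\infty$ at fixed $\omega$, follows from the same expansion with $y$ and $\kappa$ interchanged. It gives $Z\to e^{-2\pi i\rho_1\omega\tau}$. By (\ref{Zb}) and dominated convergence, $\Sigma^2(\omega)\to\Sigma^2_{\rm GOE}((\rho_1+\rho_2)\omega)$, the value for a single GOE.

The symmetry of (\ref{xs}) in $y$ and $\kappa$ has a further consequence. For $y_1,y_2,y_3>0$ define
\[
\Phi(y_1,y_2,y_3)=\int d\mu\,\Big\{e^{-4(y_1+y_3)\tau}+e^{-4y_2\tau}Z(x,x)-2\Big\},\qquad x_l=\sqrt{(y_1+y_3)^2+4y_1y_3\nu_l}\,.
\]
This is visibly symmetric in $y_1$ and $y_3$. For $s>0$, the function $\Phi(\pi\rho_1s/2,\pi\rho_2s/2,\kappa)$ differs from ${\cal F}(s)$ by a function of $\kappa$ alone. Relabelling the blocks shows that ${\cal F}''$ is symmetric in $\rho_1$ and $\rho_2$. So is ${\cal F}$, because ${\cal F}(0)=0$ and, by (\ref{Zb}), ${\cal F}(s)=o(s)$ as $s\to\infty$. Hence $\Phi$ is also symmetric in $y_1$ and $y_2$.

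\medskip\noindent{\bf Corollary 2.} {\it For $g=g'\ne0$ and $s>0$ we have ${\cal C}(s)=\partial_s^2\Phi(\pi\rho_1s/2,\pi\rho_2s/2,\kappa)$, and $\Phi$ is symmetric under all permutations of its three arguments.}

\medskip
A real $s>0$ is an imaginary energy difference and acts as uniform absorption. In $\Phi$ the coupling between the subsystems can thus be exchanged with the absorption in either of them.

In conclusion, we have found the exact two-level statistics of two coupled GOE blocks, at the band centre and in the limit of large size, for all couplings on the scale of the level spacing. Proposition 2 covers more than this case. For example, if several independent GOE sectors are coupled with the same strength to one common GOE sector, and not to each other, then $\la\Pi\ra$ is a product of functions $Z$. The method as it stands does not give the spacing distribution or higher correlation functions, and it does not cover three or more mutually coupled sectors. We have not evaluated (\ref{var}) numerically. Its comparison with the data of \cite{quartz,alt} would test the model beyond the range of perturbation theory.

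\end{document}
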